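\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{limitthm}{Limit Theorem}
\newtheorem*{lojthm}{\L{}ojasiewicz Inequality}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\newcommand{\nash}{\mathrm{NE}}
\newcommand{\xe}{\mathrm{XE}}
\newcommand{\ce}{\mathrm{CE}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Sharp convergence of exchangeable equilibria\\ to Nash equilibria in player-transitive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
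\maketitle

\begin{abstract}
Stein, Parrilo, and Ozdaglar showed that if a symmetry group acts transitively on the players of a finite game, then the order $m$ exchangeable equilibria converge to mixtures of symmetric Nash equilibria as $m\to\infty$. Under the same hypothesis we replace this limit by sharp statements at finite order. With $n$ players, $k\geq3$ orbits of strategies, and utilities in $[0,1]$, the average regret of the profiles being mixed is $\Theta(\min\{1,n\log k/m\})$ in the worst case. With two players no limit is needed: every exchangeable equilibrium of order $\max\{3,k-1\}$ yields an exact Nash equilibrium by conditioning.

We also classify the convergence in a fixed player-transitive game. With two players it is finite, exponential, or of exact order $1/m$, and we give a criterion for each case. For almost every game with $n$ players it is finite or exponential, and we identify the exponent.
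\end{abstract}

\section{Introduction}
Nash proved that a finite game has an equilibrium invariant under all of its symmetries \cite{nash}. Stein, Parrilo, and Ozdaglar \cite{spo} proposed to reach this theorem from the convex side, starting with Hart and Schmeidler's proof that correlated equilibria exist \cite{hs}. In their construction a mediator secretly draws a symmetric mixed profile $p$ from a distribution $\mu$. He then uses $p$ to produce independent recommendations for $m$ copies of the game. If every player is willing to obey after seeing all $m$ of his own recommendations, the result is an \emph{order $m$ exchangeable equilibrium}. Keeping only the first copy gives nested convex sets between the symmetric Nash equilibria and the correlated equilibria:
\[
\conv(\nash)\subseteq\cdots\subseteq\proj(\xe^3)\subseteq\proj(\xe^2)\subseteq\xe^1\subseteq\ce .
\]

The theorem which links this hierarchy to Nash equilibria is \cite[Theorem 5.1]{spo}. It says that when the symmetries act transitively on the players, a distribution $\mu$ which works for every $m$ is concentrated on Nash equilibria. Its proof uses martingale convergence and the law of large numbers, and gives no information about any finite order. Exchangeable equilibria are developed further in \cite{thesis,sop}, and in symmetric $2\times2$ games the first level already equals $\conv(\nash)$ \cite[Theorem 3.6]{sop}. We are not aware of an earlier rate of convergence, or of a criterion for the hierarchy to stop.

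We strengthen this theorem in three ways, keeping the hypothesis of player transitivity. Let $n$ be the number of players, let $k$ be the number of orbits of strategies, and scale the utilities to $[0,1]$. For a $k\times k$ symmetric bimatrix game, $k$ has its usual meaning. The \emph{regret} of a profile is the most that a player can gain by deviating from it. Let $\eps_m(\Gamma)$ be the largest $\mu$-average regret possible at order $m$ in the game $\Gamma$. The theorem of \cite{spo} amounts to $\eps_m(\Gamma)\to0$.

First, we find the worst-case rate in all three parameters. For all $n\geq2$, $k\geq3$, and $m\geq1$,
\[
\frac1{350}\min\Bigl\{1,\frac{n\log_2k}{m}\Bigr\}\ \leq\ \sup_\Gamma\eps_m(\Gamma)\ \leq\ \min\Bigl\{1,\frac{n\log_2k}{m}\Bigr\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). One might expect the rate $m^{-1/2}$ familiar from sampling arguments \cite{lmm}, since this is how accurately $m$ recommendations reveal $p$. The true rate is faster because obedience is required even after very unlikely recommendations. Moreover, from order $n+1$ on, the players are \emph{exactly} indifferent among the strategies used by $p$, almost surely (Theorem~\ref{thm:indiff}). The upper bound extends to all games through symmetrization (Corollary~\ref{cor:sym}).

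Second, for two players we remove the limit. Any exchangeable equilibrium of order $\max\{3,k-1\}$ yields an exact symmetric Nash equilibrium by conditioning, with no nondegeneracy assumption (Theorem~\ref{thm:exact}). Order $k-4$ is not enough, and with three players no order depending only on $k$ is enough (Examples~\ref{ex:k4} and~\ref{ex:three}).

Third, we describe the convergence in a fixed game. The obstruction to finite convergence is a profile whose profitable deviations can be hidden by mixing it with Nash equilibria. We call it a \emph{masked equalizer}. Every two-player game has exactly one of the behaviors
\[
\eps_m=0\text{ for all }m\geq\max\{3,k\},\qquad \eps_m=e^{-\Theta(m)},\qquad \eps_m=\Theta(1/m),
\]
and the masked equalizers decide which (Theorem~\ref{thm:tri}). In almost every $n$-player game, either $\eps_m$ is eventually zero or $\eps_m=e^{-(\gamma+o(1))m}$, with $\gamma>0$ given by a finite-dimensional variational formula (Theorem~\ref{thm:generic}). On an open set of $3\times3$ games the chain above never reaches $\conv(\nash)$ (Example~\ref{ex:exp}).

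These results concern the passage from exchangeable to Nash equilibria. The other step in \cite{spo}, a minimax proof that order $m$ exchangeable equilibria exist, has an error found by Hart and Shmaya and explained in the note attached to that paper. We neither use nor repair that step. Existence follows from Nash's Theorem, and we do not claim a new proof of the latter.

Several of our tools have relatives elsewhere. Choosing a deviation whose gain is a square, as in Theorem~\ref{thm:indiff}, is a device used for expected variational inequalities in \cite[equation (6)]{evi}. The potential in Theorem~\ref{thm:upper} is a static form of the one used to analyze multiplicative weights \cite{cms}. Conditioning and reweighting by polynomials are standard ways of rounding moment relaxations \cite{brs,bks}. Sum of squares hierarchies for Nash equilibria are studied in \cite{ll,km,nt}. They differ from the present hierarchy in that they work with pseudo-distributions and multiply constraints by arbitrary squares. Here $\mu$ is a true distribution and the multipliers are monomials.

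Section~\ref{sec:back} fixes notation and writes the hierarchy as a system of moment inequalities. Section~\ref{sec:eq} proves exact indifference. Section~\ref{sec:rate} treats the worst-case rate, Section~\ref{sec:exact} the extraction of exact equilibria, and Section~\ref{sec:fixed} the classification for fixed games. Section~\ref{sec:conc} lists what remains open.

\section{Background}\label{sec:back}
We recall the setting of \cite{spo} and put it in coordinates. Throughout, $\Delta(Y)$ is the set of Borel probability measures on $Y$, $\delta_y$ is the unit mass at $y$, and $[k]=\{1,\dots,k\}$.

\subsection{Games and symmetries}
A game $\Gamma$ has $n\geq2$ players, finite strategy sets $C_i$, and utilities $u_i:C\to[0,1]$, where $C=\prod_iC_i$.

\begin{definition}
A finite group $G$ \textbf{acts on $\Gamma$} if it acts on the players and on $\bigsqcup_iC_i$, with $\sigma C_i=C_{\sigma i}$ and $u_{\sigma i}(\sigma s)=u_i(s)$ for all $\sigma\in G$, all $i$, and all $s\in C$. The action is \textbf{player transitive} if the players form a single orbit.
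\end{definition}

\emph{Except in Section~\ref{sec:sym}, every game comes with a player-transitive action.} Let $O_1,\dots,O_k$ be the orbits of $G$ on $\bigsqcup_iC_i$. By transitivity $|O_a\cap C_i|$ is positive and independent of $i$. The $G$-invariant mixed profiles are therefore parametrized by the simplex $X:=\Delta([k])$. In the profile $\rho^p$ belonging to $p\in X$, player $i$ picks $a$ with probability $p_a$ and then a uniform element of $O_a\cap C_i$.

The payoff $u_i(s_i,\rho^p_{-i})$ of $s_i\in O_a\cap C_i$ depends only on $a$ and $p$. It has the form
\begin{equation}\label{eq:v}
v_a(p)=\sum_{c\in[k]^{n-1}}U_{a,c}\,p_{c_1}\cdots p_{c_{n-1}},\qquad U_{a,c}\in[0,1],
\end{equation}
where the coefficients are averages of utilities.

\begin{definition}
The \textbf{gain} of $b\in[k]$ at $p$ and the \textbf{regret} of $p$ are
\[
g_b(p):=v_b(p)-\sum_ap_av_a(p),\qquad r(p):=\max_bg_b(p).
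\]
The set of \textbf{symmetric Nash equilibria} is $\nash:=\{p\in X\mid r(p)=0\}$.
\end{definition}

Note that $|g_b|\leq1$ and $0\leq r\leq1$. In all our examples each player has strategy set $[k]$ and $G=S_n$ permutes the players. Any polynomials $v_1,\dots,v_k$ of degree at most $n-1$ come from such a game, by homogenizing and symmetrizing their coefficients. A positive affine change of utilities then brings them into $[0,1]$. This only rescales the gains, so we leave it implicit when constants do not matter.

\subsection{Order $m$ exchangeable equilibria}
In the game $\Xi^m\Gamma$, player $i$ has strategy set $C_i^m$ and receives the sum of his utilities in $m$ copies of $\Gamma$.

\begin{definition}[\cite{spo}]
Let $A_m$ be the set of $\mu\in\Delta(X)$ for which $\int(\rho^p)^{\otimes m}\,d\mu(p)$ is a correlated equilibrium of $\Xi^m\Gamma$. The distributions on $C^m$ obtained in this way are the \textbf{order $m$ exchangeable equilibria}. They form the set $\xe^m$, and $\proj$ denotes the marginal on the first copy.
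\end{definition}

For $\alpha\in\mathbb Z_{\geq0}^k$ write $p^\alpha=\prod_ap_a^{\alpha_a}$ and $|\alpha|=\sum_a\alpha_a$. For $S\subseteq[k]$ write $p^S=\prod_{a\in S}p_a$. Let $P_d$ be the cone of functions on $X$ which are nonnegative combinations of monomials of degree at most $d$. Since $\sum_ap_a=1$, the monomials of degree exactly $d$ generate $P_d$.

\begin{proposition}\label{prop:moments}
A measure $\mu\in\Delta(X)$ lies in $A_m$ if and only if
\begin{equation}\label{eq:ic}
\int f\,p_a\,(v_b-v_a)\,d\mu\leq0\qquad\text{for all }f\in P_{m-1}\text{ and }a,b\in[k].
\end{equation}
\end{proposition}
\begin{proof}
Utilities in $\Xi^m\Gamma$ are additive, so it is enough to exclude deviations in a single copy. Suppose a player's recommendation in that copy lies in $O_a$, and $\beta_c$ of his other $m-1$ recommendations lie in $O_c$ for each $c$. His unnormalized expected gain from switching to a strategy in $O_b$ is a positive multiple of $\int p^\beta p_a(v_b-v_a)\,d\mu$.
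\end{proof}

Thus the $A_m$ are weakly compact, decrease with $m$, and contain $\Delta(\nash)$. By Nash's Theorem they are nonempty, so we may define
\[
\eps_m=\eps_m(\Gamma):=\max_{\mu\in A_m}\int r\,d\mu .
\]
We have $\eps_m=0$ exactly when $A_m=\Delta(\nash)$. The result we improve is the following.

\begin{limitthm}[{\cite[Theorem 5.1]{spo}}]
If $G$ acts player transitively, then $\bigcap_mA_m=\Delta(\nash)$.
\end{limitthm}

In Section~\ref{sec:two} we need one inequality from real algebraic geometry.

\begin{lojthm}[{\cite[Corollary 2.6.7]{bcr}}]
Let $F_0,F_1\geq0$ be continuous semialgebraic functions on a compact semialgebraic set. If $F_0$ vanishes wherever $F_1$ does, then $F_0\leq HF_1^\theta$ for some constants $H,\theta>0$.
\end{lojthm}

\section{Equalizers}\label{sec:eq}
In a Nash equilibrium the strategies in use earn equal payoffs, and the others earn no more. We show that the hierarchy enforces the first of these conditions exactly at a low order.

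\begin{definition}
For nonempty $S\subseteq[k]$ let
\[
E_S:=\{p\in X\mid \supp p\subseteq S\text{ and }v_a(p)=v_b(p)\text{ for all }a,b\in S\}.
\]
The elements of the compact set $E:=\bigcup_SE_S$ are the \textbf{equalizers}.
\end{definition}

These are the rest points of the replicator dynamics \cite{hofsig}. We have $\nash\subseteq E$, and an equalizer with full support is in $\nash$. On $E_S$ we have $g_b=v_b-v_a$ for any $a\in S$. In particular, when $n=2$ the set $E_S$ is a polytope on which each $g_b$ agrees with a linear form.

\begin{theorem}\label{thm:indiff}
Let $G$ act player transitively. If $\mu\in\Delta(X)$ satisfies
\begin{equation}\label{eq:onE}
\mu(E)=1\quad\text{and}\quad\int fg_b\,d\mu\leq0\quad\text{for all }f\in P_m,\ b\in[k],
\end{equation}
then $\mu\in A_m$. If $m\geq n+1$, the converse holds as well.
\end{theorem}
\begin{proof}
On $E$ we have $p_a(v_b-v_a)=p_ag_b$, so \eqref{eq:ic} and \eqref{eq:onE} are equivalent for measures on $E$. It remains to show that $\mu(E)=1$ when $\mu\in A_m$ and $m\geq n+1$.

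Let $|\beta|\leq m-2$. Apply \eqref{eq:ic} with $f=p^\beta p_b$, and again with $a$ and $b$ interchanged. The two inequalities are opposite, so $\int p^\beta p_ap_b(v_b-v_a)\,d\mu=0$. The polynomial $v_b-v_a$ has degree at most $n-1\leq m-2$, so it is a linear combination of such $p^\beta$. Hence $\int p_ap_b(v_b-v_a)^2\,d\mu=0$ for all $a$ and $b$.
\end{proof}

\begin{example}
Order $n$ is not enough for any $n\geq2$. Let $Q$ be the monic polynomial of degree $n-1$ orthogonal to all lower degrees for the weight $x(1-x)$ on $[0,1]$. Its roots lie in $(0,1)$, so $Q(1)>0$. Take $k=3$, a large constant $L$, and
\[
v_1=Q(p_1)-Lp_3,\qquad v_2=0,\qquad v_3=-Lp_1 .
\]
Let $\lambda$ be uniform on the edge $p_3=0$, let $q=(0,\frac12,\frac12)$, and let $\mu$ be proportional to $\lambda+L\delta_{(1,0,0)}+\delta_q$. Since $\lambda(E)=0$, we have $\mu(E)<1$.

We check that $\int p^\alpha(v_b-v_a)\,d\mu\leq0$ whenever $|\alpha|=n$, $\alpha_a>0$, and $b\neq a$. If $\alpha_3>0$ then only $q$ can contribute, and $q\in\nash$. Suppose $\alpha_3=0$. If $b=3$, then $q$ contributes zero and the rest is negative for large $L$. If $\{a,b\}=\{1,2\}$ and $\alpha_1,\alpha_2>0$, the integral vanishes by orthogonality. The two remaining integrals are positive multiples of
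\[
-\int_0^1x^nQ\,dx-LQ(1)\qquad\text{and}\qquad\int_0^1(1-x)^nQ\,dx+2^{-n}\bigl(Q(0)-L/2\bigr),
\]
which are negative for large $L$. So $\mu\in A_n$.
\end{example}

\section{The worst-case rate}\label{sec:rate}
In this section we bound the regret at order $m$, show that the bound is attained up to an absolute constant, and transfer it to games without a transitive symmetry group.

\subsection{The player-transitive case}
The idea is to use powers of the gain itself as multipliers.

\begin{lemma}\label{lem:power}
Let $\mu\in\Delta(X)$. Suppose that $1+h\in P_n$ and that $\int fh\,d\mu\leq0$ for all $f\in P_{m-1}$. Then $\int(1+h)^{\lceil m/n\rceil}\,d\mu\leq1$.
\end{lemma}
\begin{proof}
If $0\leq j<\lceil m/n\rceil$ then $nj\leq m-1$, so $(1+h)^j\in P_{m-1}$. Therefore
\[
\int(1+h)^{j+1}\,d\mu-\int(1+h)^j\,d\mu=\int(1+h)^jh\,d\mu\leq0 .
\]
Sum over $j$.
\end{proof}

\begin{theorem}\label{thm:upper}
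Let $G$ act player transitively, let $m\geq1$, and let $\mu\in A_m$. Then
\[
\int(1+r)^{\lceil m/n\rceil}\,d\mu\leq k .
\]
Consequently $\mu(r\geq t)\leq k(1+t)^{-m/n}$ for all $t>0$, and $\eps_m\leq n\log_2k/m$.
\end{theorem}
\begin{proof}
Summing \eqref{eq:ic} over $a$ gives $\int fg_b\,d\mu\leq0$ for $f\in P_{m-1}$. By \eqref{eq:v},
\[
1+g_b=\sum_{a,c}(1+U_{b,c}-U_{a,c})\,p_ap_{c_1}\cdots p_{c_{n-1}}\in P_n .
\]
Put $L=\lceil m/n\rceil$. Since $(1+r)^L\leq\sum_b(1+g_b)^L$, Lemma~\ref{lem:power} gives the first claim. Markov's inequality gives the second. Finally $r\leq\log_2(1+r)$ because $0\leq r\leq1$, so Jensen's inequality yields $L\int r\,d\mu\leq\int\log_2\bigl((1+r)^L\bigr)\,d\mu\leq\log_2k$.
\end{proof}

Letting $m\to\infty$ recovers the Limit Theorem. For $m\geq n+1$, Theorem~\ref{thm:indiff} shows in addition that the approximation is well supported: almost surely, every strategy used by $p$ is within $r(p)$ of a best response.

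\subsection{A matching lower bound}
We surround one Nash equilibrium with many profiles, each having its own profitable deviation. Each profile has small weight, so no recommendations make it likely enough to act on.

\begin{theorem}\label{thm:lower}
For all $n\geq2$, $k\geq3$, and $m\geq1$ there is an $n$-player game with $k$ strategies per player, symmetry group $S_n$, and utilities in $[0,1]$, for which
\[
\eps_m\geq\frac1{350}\min\Bigl\{1,\frac{n\log_2k}m\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $d=\lfloor\log_2(k+1)\rfloor-1\geq1$. Then $2^{d+1}-1\leq k$ and $\log_2k\leq d+2\leq3d$. Set
\[
J=2^d-1,\qquad t=\min\Bigl\{1,\frac{nd\ln2}{m}\Bigr\},\qquad \varphi(s)=\Bigl(1-\frac{1-s}{2n}\Bigr)^{n-1}.
\]
On $[0,1]$ Bernoulli's inequality gives $\frac{n-1}{4n}\leq\varphi'\leq\frac{n-1}{2n}$. So $h_+:=\varphi(t)-\varphi(t/2)$ and $h_-:=\varphi(t/2)-\varphi(0)$ satisfy
\[
t/16\leq h_+\leq2h_- .
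\]

For nonzero $j\in\mathbb F_2^d$ let $S_j=\{x\in\mathbb F_2^d\mid\langle j,x\rangle=1\}$. The game has a strategy for each $x\in\mathbb F_2^d$, which always pays $\varphi(t/2)$. It has a strategy $j^*$ for each nonzero $j$, which pays $1$ if no opponent plays in $S_j$ and $0$ otherwise. Any remaining strategies always pay $0$.

Let $p^{(0)}$ put mass $1/(n2^d)$ on each nonzero $x$, and the rest, which exceeds $\frac12$, on $x=0$. For $j\neq0$ obtain $p^{(j)}$ from $p^{(0)}$ by multiplying the entries in $S_j$ by $1-t$ and moving the freed mass $t/(2n)$ to $x=0$. All these points are equalizers, and $p^{(j)}\leq(1+t/n)p^{(0)}$ entrywise. Thus for $|\alpha|=m$,
\[
(p^{(j)})^\alpha\leq e^{tm/n}(p^{(0)})^\alpha\leq2^d(p^{(0)})^\alpha\leq2J(p^{(0)})^\alpha .
\]
For distinct nonzero $i$ and $j$, the set $S_i$ contains exactly half of $S_j$. Hence
\[
g_{j^*}(p^{(0)})=-h_-,\qquad g_{j^*}(p^{(j)})=h_+,\qquad g_{j^*}(p^{(i)})=0\quad(i\neq0,j).
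\]
All other gains are nonpositive at these points.

Let $\mu=\frac45\delta_{p^{(0)}}+\frac1{5J}\sum_{j\neq0}\delta_{p^{(j)}}$. For $|\alpha|=m$ we get
\[
\int p^\alpha g_{j^*}\,d\mu\leq(p^{(0)})^\alpha\Bigl(\frac25h_+-\frac45h_-\Bigr)\leq0,
\]
so $\mu\in A_m$ by Theorem~\ref{thm:indiff}. Finally
\[
\int r\,d\mu=\frac{h_+}5\geq\frac t{80}\geq\frac{\ln2}{240}\min\Bigl\{1,\frac{n\log_2k}m\Bigr\},
\]
and $(\ln2)/240>1/350$.
\end{proof}

\subsection{Arbitrary symmetry groups}\label{sec:sym}
In this subsection the action of $G$ is arbitrary, and may be trivial. In the symmetrization $\Gamma^{\mathrm{Sym}}$ of \cite[Section 5.2]{spo}, each of $n$ players chooses an element of $C$, that is, a strategy for every role. A copy of $\Gamma$ is played for each of the $n!$ assignments of players to roles, and utilities are added. The group $G\times S_n$ acts player transitively on this game \cite[Proposition 5.3]{spo}. In an invariant profile all players use the same $G$-invariant $\rho\in\Delta(C)$, and its marginals $(\rho_1,\dots,\rho_n)$ form a $G$-invariant profile of $\Gamma$.

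\begin{corollary}\label{cor:sym}
Let $R(\rho)$ be the largest gain from a unilateral deviation from $(\rho_1,\dots,\rho_n)$ in $\Gamma$, and let $N=\sum_i|C_i|$. Every $\mu\in A_m(\Gamma^{\mathrm{Sym}})$ satisfies
\[
\int(1+R)^{\lceil m/n\rceil}\,d\mu\leq N\qquad\text{and}\qquad\int R\,d\mu\leq\frac{n\log_2N}m .
\]
\end{corollary}
\begin{proof}
The payoff of $s\in C$ against $\rho$ is $(n-1)!\sum_iu_i(s_i,\rho_{-i})$, where $\rho_{-i}$ is the product of the marginals other than $\rho_i$. Fix $i$ and $t_i\in C_i$, and put $h=u_i(t_i,\rho_{-i})-u_i(\rho_i,\rho_{-i})$. Summing over $s$ the constraint that a player told $s$ should not switch to $(t_i,s_{-i})$ gives $\int fh\,d\mu\leq0$ for $f\in P_{m-1}$. Each marginal probability lies in $P_1$, so
\[
1+h=\sum_{s\in C}\bigl(1+u_i(t_i,s_{-i})-u_i(s)\bigr)\prod_j\rho_j(s_j)\in P_n .
\]
The function $R$ is the maximum of these $N$ functions $h$. Apply Lemma~\ref{lem:power} and conclude as in Theorem~\ref{thm:upper}.
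\end{proof}

\section{Exact Nash equilibria at finite order}\label{sec:exact}
With two players the sets $E_S$ are convex. This lets us average the remaining regret away.

\begin{theorem}\label{thm:exact}
Let $G$ act player transitively on a two-player game, let $m\geq\max\{3,k-1\}$, and let $\mu\in A_m$. If $S\subseteq[k]$ is maximal under inclusion subject to $\int p^S\,d\mu>0$, then
\[
x:=\frac{\int p\cdot p^S\,d\mu}{\int p^S\,d\mu}
\]
is a symmetric Nash equilibrium with support $S$.
\end{theorem}
\begin{proof}
By maximality the measure $p^S\,d\mu$ is concentrated on points with support exactly $S$. By Theorem~\ref{thm:indiff} it is then concentrated on the polytope $E_S$. So $x\in E_S$ and $\supp x=S$. If $S=[k]$ we are done. Otherwise $|S|\leq m$, and \eqref{eq:onE} gives $\int p^Sg_b\,d\mu\leq0$ for all $b$. As $g_b$ is linear on $E_S$, this says that $g_b(x)\leq0$.
\end{proof}

Given $p$, the orbits of the $2m$ recommendations are independent with law $p$, and $2m\geq|S|+1$. So $x$ is the conditional law of one of these orbits, given that $|S|$ specified others run through $S$. Thus $S$ and $x$ can be read off from the element of $\xe^m$ without knowing $\mu$.

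The next two examples show that the order is optimal up to an additive constant, and that the restriction to two players is needed. In both, no symmetric Nash equilibrium is supported on the strategies which are ever recommended.

\begin{example}\label{ex:k4}
Let $n=2$, $k\geq5$, $N=k-3$, and $\eta=1/(3N)$. The strategies are the elements of $F=\{0,1,\dots,N\}$ and two more, $y$ and $z$. Put $v_a=p_a$ for $a\in F$, and
\[
v_y=(1+\eta-2N)p_0+2\sum_{a=1}^Np_a,\qquad v_z=(2N-1+\eta)p_0-2\sum_{a=1}^Np_a .
\]
The equalizers supported in $F$ are the uniform distributions $q_T$ on nonempty sets $T\subseteq F$. None is in $\nash$. Indeed $g_y(q_T)>0$ if $0\notin T$ or $T=F$, and $g_z(q_T)>0$ otherwise.

Let $\mu$ be uniform on $q_F$ and the points $q_{F\setminus a}$ with $1\leq a\leq N$. At these points $g_a\leq0$ for $a\in F$. The pair $|T|\,(g_y,g_z)$ equals $(\eta,\eta-2)$ at $q_F$ and $(\eta-2,\eta)$ at the others. Let $|\alpha|=N-1$. We may assume $\supp\alpha\subseteq F$, since otherwise $p^\alpha=0$ almost surely. The number $j$ of $a\in[N]$ with $\alpha_a=0$ satisfies $1\leq j\leq N$. The integrals of $p^\alpha g_y$ and $p^\alpha g_z$ are positive multiples of
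\[
\eta-j(2-\eta)(1+1/N)^N\qquad\text{and}\qquad \eta-2+j\eta(1+1/N)^N .
\]
Both are negative, since $1\leq(1+1/N)^N<3$. Hence $\mu\in A_{k-4}$.
\end{example}

\begin{example}\label{ex:three}
Let $n=3$ and $k=5$. Given $m$, put $t=1/(3(2^m+1))$ and
\[
v_1=v_2=0,\quad v_3=\tfrac13+t-p_1,\quad v_4=p_1-\tfrac23+t,\quad v_5=(p_1-\tfrac13)(\tfrac23-p_1).
\]
At every $p$ supported in $\{1,2\}$ one of $v_3,v_4,v_5$ is positive, so $p\notin\nash$. Let $\mu$ be uniform on the two such points with $p_1=\frac13$ and $p_1=\frac23$. There $g_1=g_2=g_5=0$, while each of $g_3$ and $g_4$ takes the two values $t$ and $t-\frac13=-2^mt$. A monomial of degree $m$ changes by a factor of at most $2^m$ between the two points. Hence $\mu\in A_m$.
\end{example}

\section{Convergence in a fixed game}\label{sec:fixed}
The games of Theorem~\ref{thm:lower} depend on $m$. We now fix the game and let $m$ grow.

\subsection{Masked equalizers}
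\begin{definition}
Let $K\subseteq X$. An equalizer $q\in K\setminus\nash$ is \textbf{masked within $K$} if for every $b$ with $g_b(q)>0$ there is a $p\in\nash\cap K$ such that $\supp p\supseteq\supp q$ and $g_b(p)<0$. When $K=X$ we just say that $q$ is \textbf{masked}. A point of $X$ is a \textbf{masking point} if each of its neighborhoods $K$ in $X$ contains an equalizer masked within $K$.
\end{definition}

The following lemma applies to every masked equalizer, for suitable constants $\Lambda$ and $R$. It shows that such an equalizer survives at all orders.

\begin{lemma}\label{lem:mask}
Let $q\in E\setminus\nash$, let $B=\{b\mid g_b(q)>0\}$, and let $\Lambda,R>0$. Suppose that for each $b\in B$ there is a $p^{(b)}\in\nash$ with $q\leq\Lambda p^{(b)}$ entrywise and $g_b(q)\leq-Rg_b(p^{(b)})$. Then for all $m$,
\[
\eps_m\geq\frac{r(q)}{1+kR\Lambda^m}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be proportional to $\delta_q+R\Lambda^m\sum_{b\in B}\delta_{p^{(b)}}$, and let $|\alpha|=m$. The only possible positive term in $\int p^\alpha g_b\,d\mu$ comes from $q$, when $b\in B$. The term from $p^{(b)}$ offsets it. So $\mu\in A_m$ by Theorem~\ref{thm:indiff}.
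\end{proof}

For upper bounds we use monomials which peak near a given point $q\in X$. Define
\[
W_q(p):=\prod_{a\in\supp q}(p_a/q_a)^{q_a},\qquad D_q:=\prod_{a\in\supp q}q_a^{-1}.
\]
The function $W_q$ is continuous on $X$. By the weighted inequality of arithmetic and geometric means, $W_q(p)\leq1$ with equality only at $p=q$.

\begin{lemma}\label{lem:peak}
Let $\ell\geq1$ and $\alpha_a=\lceil\ell q_a\rceil$. Then $\supp\alpha=\supp q$, $|\alpha|\leq\ell+k$, and $p^\alpha/q^\alpha\leq D_qW_q(p)^\ell$ on $X$. If $p\geq q/2$ entrywise, then also $p^\alpha/q^\alpha\geq2^{-k}W_q(p)^\ell$.
\end{lemma}
\begin{proof}
We have $p^\alpha/q^\alpha=W_q(p)^\ell\prod_{a\in\supp q}(p_a/q_a)^{\alpha_a-\ell q_a}$, and each exponent $\alpha_a-\ell q_a$ lies in $[0,1)$.
\end{proof}

\subsection{Two-player games}\label{sec:two}
The main step is a converse to Lemma~\ref{lem:mask}: where nothing is masked, the constraints of degree $k$ already force equilibrium. We will use it both on all of $X$ and locally.

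\begin{lemma}\label{lem:local}
Let $n=2$, and let $K\subseteq X$ be a compact convex set within which no equalizer is masked. If a finite measure $\nu$ on $E\cap K$ satisfies $\int p^\beta g_b\,d\nu\leq0$ for all $b$ and all $|\beta|\leq k$, then $\nu$ is concentrated on $\nash$.
\end{lemma}
\begin{proof}
Let $N_S$ be the set of points of $(E\cap K)\setminus\nash$ with support exactly $S$. Suppose the claim fails, and choose $S$ maximal with $\nu(N_S)>0$. Equalizers with full support are in $\nash$, so $|S|\leq k-1$. Let
\[
B=\{b\mid g_b(p)=0\text{ for all }p\in\nash\cap K\text{ with }\supp p\supseteq S\}.
\]
Since nothing is masked within $K$,
\begin{equation}\label{eq:witness}
\text{every }q\in N_S\text{ has }g_b(q)>0\text{ for some }b\in B.
\end{equation}

Let $\nu'$ be the restriction of $p^S\,d\nu$ to $N_S$, which is a nonzero measure. For $b\in B$ the function $p^Sg_b$ vanishes on $\nash\cap K$. By maximality of $S$ it therefore vanishes $\nu$-almost everywhere outside $N_S$. The hypothesis, applied to the monomial $p_ap^S$, gives
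\begin{equation}\label{eq:signs}
\int p_ag_b\,d\nu'\leq0\qquad(a\in[k],\ b\in B).
\end{equation}

The barycenter $x$ of $\nu'$ lies in the compact convex set $E_S\cap K$ and has support $S$. Summing \eqref{eq:signs} over $a$ shows that $g_b(x)\leq0$ for $b\in B$. By \eqref{eq:witness} we have $x\notin N_S$, so $x\in\nash$. The definition of $B$ now forces $g_b(x)=0$ for $b\in B$. Hence all the inequalities \eqref{eq:signs} are equalities. On $E_S$ the function $g_b$ is a linear combination of the $p_a$, so $\int g_b^2\,d\nu'=0$ for all $b\in B$. This contradicts \eqref{eq:witness}.
\end{proof}

\begin{theorem}\label{thm:tri}
Let $G$ act player transitively on a two-player game. Exactly one of the following holds, with constants $c,c'>0$ depending on the game.
\begin{enumerate}
\item[(i)] No equalizer is masked, and $A_m=\Delta(\nash)$ for all $m\geq\max\{3,k\}$.
\item[(ii)] Some equalizer is masked, there is no masking point, and $e^{-c'm}\leq\eps_m\leq e^{-cm}$ for all large $m$.
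\item[(iii)] There is a masking point, and $c/m\leq\eps_m\leq2\log_2k/m$ for all $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The three conditions on masking are exclusive and exhaustive. We show that each implies the corresponding estimate.

(i) Combine Theorem~\ref{thm:indiff} with Lemma~\ref{lem:local} for $K=X$.

(ii) The lower bound comes from Lemma~\ref{lem:mask}. Since $X$ is compact, the upper bound follows if every $q\in X$ has a neighborhood $V$ such that $\sup_{\mu\in A_m}\int_Vr\,d\mu$ decays exponentially in $m$.

Fix $q$. It is not a masking point, so it has a neighborhood $K$ within which nothing is masked. This property passes to subsets, so we may take $K$ to be a polytope. Consider the set
\[
Z=\Bigl\{\Bigl(\int r\,d\nu,\ \Bigl(\int p^\beta g_b\,d\nu\Bigr)_{|\beta|\leq k,\ b\in[k]}\Bigr)\ \Bigm|\ \nu\text{ a measure on }E\cap K\text{ of mass at most }1\Bigr\}.
\]
It is the convex hull of the origin and a continuous semialgebraic image of $E\cap K$. By the theorems of Carath\'eodory and Tarski--Seidenberg it is compact and semialgebraic. Lemma~\ref{lem:local} says that on $Z$ the first coordinate vanishes whenever all the others are nonpositive. The \L{}ojasiewicz Inequality gives $H,\theta>0$ such that, for all these $\nu$,
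\begin{equation}\label{eq:loj}
\int r\,d\nu\leq H\Bigl(\max\Bigl\{0,\ \max_{|\beta|\leq k,\,b}\int p^\beta g_b\,d\nu\Bigr\}\Bigr)^{\theta}.
\end{equation}

Choose $\lambda\in(0,1)$ with $W_q\leq\lambda$ on $X\setminus K$. Let $m>2k$ and $\mu\in A_m$, and take $\alpha$ from Lemma~\ref{lem:peak} with $\ell=m-2k$. Put $w(p)=p^\alpha/(D_qq^\alpha)$, so that $w\leq W_q^\ell\leq1$. Let $\nu$ be the restriction of $w\,d\mu$ to $K$. By Theorem~\ref{thm:indiff} it is a measure on $E\cap K$ of mass at most $1$. For $|\beta|\leq k$ we have $wp^\beta\in P_m$, so \eqref{eq:onE} gives
\[
\int p^\beta g_b\,d\nu\leq-\int_{X\setminus K}wp^\beta g_b\,d\mu\leq\lambda^\ell .
\]
By \eqref{eq:loj}, $\int r\,d\nu\leq H\lambda^{\theta\ell}$. The set
\[
V=\{p\in K\mid p\geq q/2,\ W_q(p)\geq\lambda^{\theta/2}\}
\]
is a neighborhood of $q$ which does not depend on $m$. On it $w\geq2^{-k}D_q^{-1}\lambda^{\theta\ell/2}$. Hence $\int_Vr\,d\mu\leq2^kD_qH\lambda^{\theta\ell/2}$, as required.

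(iii) The upper bound is Theorem~\ref{thm:upper}. For the lower bound, partition $E$ into finitely many \emph{cells} according to the support and the signs of $g_1,\dots,g_k$. A cell with support $S$ is cut out of the polytope $E_S$ by linear equations and strict linear inequalities. So if $p$ is in a cell and $p^*$ is in its closure, then $(1-t)p^*+tp$ is in the cell for $0<t\leq1$, and the gains are affine along this segment.

Let $p^*$ be a masking point. Choose a neighborhood $K$ so small that every cell meeting $K$ has $p^*$ in its closure. Let $q$ be masked within $K$, let $B=\{b\mid g_b(q)>0\}$, and let $p^{(b)}\in\nash\cap K$ for $b\in B$ be the equilibria which mask it. For $b\in B$ we have $g_b(p^*)=0$, since $p^*$ is a limit both of points with $g_b>0$ and of points with $g_b<0$. Choose $\tau\in(0,1]$ and $R>0$ such that $\tau q\leq p^{(b)}$ and $g_b(q)\leq-Rg_b(p^{(b)})$ for all $b\in B$.

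With $t=1/(m+1)$ define
\[
\tilde q=(1-\tau t)p^*+\tau tq,\qquad \tilde p^{(b)}=(1-t)p^*+tp^{(b)} .
\]
These points lie in the same cells as $q$ and $p^{(b)}$, so $\tilde p^{(b)}\in\nash$ and $B$ is the set of profitable deviations at $\tilde q$. For $b\in B$ we have $g_b(\tilde q)=\tau tg_b(q)$ and $g_b(\tilde p^{(b)})=tg_b(p^{(b)})$. Also
\[
\tilde q\leq p^*+tp^{(b)}\leq\frac{\tilde p^{(b)}}{1-t}=\Bigl(1+\frac1m\Bigr)\tilde p^{(b)} .
\]
Lemma~\ref{lem:mask} applies to $\tilde q$ with $\Lambda=1+1/m$, and gives
\[
\eps_m\geq\frac{\tau\,r(q)}{(m+1)(1+ekR)}.\qedhere
\]
\end{proof}

All three cases occur in $3\times3$ symmetric bimatrix games. A game with a strictly dominant strategy is in case (i). The game $v_1=v_2=0$, $v_3=p_1-p_2$ is in case (iii), because $(\frac12+s,\frac12-s,0)$ is masked by $(\frac12-s,\frac12+s,0)$ for all small $s>0$. The next example is in case (ii).

\begin{example}\label{ex:exp}
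Let $v_1=p_1$, $v_2=p_2$, and $v_3=2p_1-2p_2+p_3$. The equalizers are the vertices $e_1,e_2,e_3$ and the points
\[
x=(\tfrac12,\tfrac12,0),\qquad(0,\tfrac14,\tfrac34),\qquad(\tfrac13,\tfrac13,\tfrac13).
\]
The only positive gain at any of them is $g_3(e_1)=1$, and $g_3(x)=-\frac12$. By Theorem~\ref{thm:indiff}, for $m\geq3$,
\[
A_m=\{\mu\in\Delta(E)\mid\mu(e_1)\leq2^{-m-1}\mu(x)\}.
\]
So the largest possible mass outside $\nash$ is $1/(2^{m+1}+1)$.

This mass is visible in a single copy of the game. The integral $\int p_1(v_1-v_2)\,d\mu$ is a linear function of the first-copy marginal $\int pp^T\,d\mu$. The integrand vanishes on $\nash$ and is positive at $e_1$. Thus $\proj(\xe^m)\neq\conv(\nash)$ for every $m$, where $p\in\nash$ is identified with $pp^T$.

The same holds in all nearby symmetric bimatrix games. There $e_1$ is still masked by an equilibrium near $x$, so it has positive mass in the measure from the proof of Lemma~\ref{lem:mask}. We still have $v_1>v_2$ at $e_1$, and $v_3>v_1$ on the edge $p_2=0$. So every $p\in\nash$ with $p_1>0$ has $p_2>0$, and hence $v_1(p)=v_2(p)$.
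\end{example}

\subsection{Generic games}
We return to an arbitrary number of players. The following fact is a standard consequence of Sard's theorem.

\begin{proposition}\label{prop:generic}
Fix the strategy sets and a player-transitive action. For Lebesgue almost every choice of $G$-invariant utilities, $E$ is finite.
\end{proposition}
\begin{proof}
Work in the vector space of all invariant utilities. Adding $c_a$ to $u_i(s)$ whenever $s_i\in O_a$ preserves invariance and replaces $v_a$ by $v_a+c_a$. Fix $S$ with $|S|\geq2$, and fix $b\in S$. The equalizers of the new game with support $S$ form the fiber over $(c_b-c_a)_{a\in S\setminus b}$ of the map $(v_a-v_b)_{a\in S\setminus b}$, defined on an open face of dimension $|S|-1$. For almost every $c$ this is a regular value. The fiber is then discrete and semialgebraic, hence finite. Fubini's theorem completes the proof.
\end{proof}

When $E$ is finite, we expect $\mu\in A_m$ to give each $q\in E$ a mass of roughly $e^{-mz(q)}$. The next definition records the constraints on these exponents. For $q\in E$ and $b$ with $g_b(q)>0$, let
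\[
M(q,b):=\{p\in E\mid\supp p\supseteq\supp q,\ g_b(p)<0\}.
\]

\begin{definition}
A function $z:E\to[0,\infty]$ is \textbf{admissible} if
\begin{equation}\label{eq:adm}
z(q)\geq\min_{p\in M(q,b)}\Bigl[z(p)+\sum_{a\in\supp q}x_a\ln\frac{q_a}{p_a}\Bigr]
\end{equation}
whenever $q\in E$, $g_b(q)>0$, and $x\in\Delta(\supp q)$. Here $\min\emptyset=\infty$. Define
\[
\gamma:=\inf_{z\text{ admissible}}\ \min_{q\in E\setminus\nash}z(q).
\]
\end{definition}

\begin{theorem}\label{thm:generic}
Let $G$ act player transitively and suppose that $E$ is finite. If no equalizer is masked, then $A_m=\Delta(\nash)$ for all large $m$. Otherwise $0<\gamma<\infty$ and
\[
\lim_{m\to\infty}-\frac1m\ln\eps_m=\gamma .
\]
\end{theorem}
\begin{proof}
Choose $\kappa>0$ with $W_q(p)\leq e^{-\kappa}$ for all distinct $p,q\in E$. Let $m\geq n+1$ and $\mu\in A_m$. If $q\in E$, $g_b(q)>0$, $\supp\alpha=\supp q$, and $|\alpha|\leq m$, then every negative term in $\int p^\alpha g_b\,d\mu$ comes from $M(q,b)$. So \eqref{eq:onE} and $|g_b|\leq1$ give
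\begin{equation}\label{eq:balance}
\mu(q)\,g_b(q)\leq\sum_{p\in M(q,b)}\mu(p)\,\frac{p^\alpha}{q^\alpha}.
\end{equation}

Suppose first that nothing is masked but $\mu(\nash)<1$. Let $q$ have the largest mass among points of $E\setminus\nash$. There is a $b$ with $g_b(q)>0$ and $M(q,b)\cap\nash=\emptyset$. For $m>k$, use \eqref{eq:balance} and Lemma~\ref{lem:peak} with $\ell=m-k$ to get $g_b(q)\leq|E|D_qe^{-\kappa(m-k)}$. There are finitely many pairs $(q,b)$, so this is impossible for large $m$.

From now on suppose that some $q_0$ is masked, by equilibria $p^{(b)}$. Let $z=0$ on $\nash$, let $z(q_0)$ be the largest of the numbers $\ln(q_{0,a}/p^{(b)}_a)$ with $a\in\supp q_0$, and let $z=\infty$ elsewhere. This function is admissible, so $\gamma<\infty$. Taking $x=q$ in \eqref{eq:adm} shows that every admissible $z$ is at least $\kappa$ on $E\setminus\nash$. So $\gamma\geq\kappa$.

\emph{The lower limit is at least $\gamma$.} Let $\mu_m\in A_m$ attain $\eps_m$. Pass to a subsequence which realizes the lower limit and along which $-\frac1m\ln\mu_m(q)$ tends to some $z(q)\in[0,\infty]$ for every $q\in E$. Given $q$, $b$, and $x$ as in \eqref{eq:adm}, choose exponents $\alpha^{(m)}$ with support $\supp q$ such that $|\alpha^{(m)}|\leq m$ and $\alpha^{(m)}/m\to x$. Applying $-\frac1m\ln$ to \eqref{eq:balance} and passing to the limit gives \eqref{eq:adm}. So $z$ is admissible. The claim follows from $\eps_m\leq|E|\max_{q\in E\setminus\nash}\mu_m(q)$.

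\emph{The upper limit is at most $\gamma$.} Let $z$ be admissible and finite somewhere on $E\setminus\nash$. Fix $\eta>0$ and put $w_p=e^{-m(1+\eta)z(p)}\in[0,1]$. We show that for large $m$,
\begin{equation}\label{eq:goal}
\sum_{p\in E}w_p\,p^\alpha g_b(p)\leq0\qquad\text{for all }b\text{ and all }|\alpha|=m .
\end{equation}
Suppose $q$ contributes a positive term. Then $z(q)<\infty$, $g_b(q)>0$, and $\supp\alpha\subseteq\supp q$. By \eqref{eq:adm} the set $M'=\{p\in M(q,b)\mid z(p)<\infty\}$ is nonempty. The Minimax Theorem, applied to \eqref{eq:adm}, gives $\lambda\in\Delta(M')$ such that
\[
\sum_p\lambda_p\ln\frac{q_a}{p_a}\leq H:=z(q)-\sum_p\lambda_pz(p)\qquad\text{for all }a\in\supp q .
\]
Averaging over $a$ with weights $q_a$ shows that $H\geq\kappa$. Summing with weights $\alpha_a$ gives
\[
\ln(w_qq^\alpha)-\sum_p\lambda_p\ln(w_pp^\alpha)\leq-m(1+\eta)H+mH\leq-m\eta\kappa .
\]
Thus each positive term in \eqref{eq:goal} is at most $e^{-m\eta\kappa}T$, where $T$ is the maximum of $w_pp^\alpha$ over $p\in E$ with $g_b(p)<0$. Some negative term is at most $-c_0T$, where $c_0$ is the smallest nonzero absolute value of a gain on $E$. So \eqref{eq:goal} holds once $|E|e^{-m\eta\kappa}\leq c_0$.

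By Theorem~\ref{thm:indiff} the normalized weights then lie in $A_m$. Hence $\eps_m\geq w_qr(q)/|E|$ for every $q\in E$, and the upper limit is at most $(1+\eta)\min_{q\in E\setminus\nash}z(q)$. Let $\eta\to0$ and take the infimum over $z$.
\end{proof}

In Example~\ref{ex:exp} the only condition for admissibility is $z(e_1)\geq z(x)+\ln2$. So $\gamma=\ln2$, in agreement with the direct computation.

Theorems~\ref{thm:tri} and~\ref{thm:generic} can also be read as statements about distance. In both settings $r(p)$ and $\dist(p,\nash)$ agree on $E$ up to factors depending only on the game. This is clear when $E$ is finite. When $n=2$, one direction holds because $r$ is Lipschitz. For the other, on a polytope $E_S$ which misses $\nash$ the regret is bounded away from zero. On one which meets $\nash$, Hoffman's bound \cite{hoffman} applies: the distance to the solution set of a feasible linear system is at most a constant times the largest violation. Hence for $m\geq n+1$ the number $\eps_m$ is comparable to the largest $1$-Wasserstein distance from an element of $A_m$ to $\Delta(\nash)$.

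\section{Conclusion}\label{sec:conc}
In player-transitive games, higher order exchangeable equilibria approach mixtures of Nash equilibria in two stages. Indifference among the strategies in use becomes exact at order $n+1$. The gain from unused strategies then decays at the worst-case rate $n\log k/m$. With two players an exact equilibrium appears by order $\max\{3,k-1\}$, although the hierarchy itself need not stop.

Three questions remain. Our classification does not cover games with three or more players and infinitely many equalizers, and we do not know which rates occur there. For two players, the least order at which conditioning always yields an equilibrium lies between $k-3$ and $k-1$ when $k\geq5$, and we have not determined it. Finally, we do not know a convexity proof that higher order exchangeable equilibria exist. The proof of Theorem~\ref{thm:exact} does not use Nash's Theorem, so for a symmetric bimatrix game such an existence proof would be needed at one finite order only.

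\end{document}
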